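\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{The randomness needed to debias a quadrature rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an integral over the unit cube in $d$ dimensions, to be estimated
without bias from an average of $n$ function values and $b$ tosses of a fair
coin. McLeish's debiased Simpson's rule does this for smooth integrands with a
few tosses. We determine how far it can be improved by any procedure, adaptive
and nonlinear ones included. On the H\"older class of order $r\neq d/2$, for
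$n$ and $b$ above fixed constants, the least worst-case variance has exact order
$n^{-2r/d}(2^{-\theta b}+1/n)$, where $\theta=\min(1,2r/d)$. For $r=d/2$ our
bounds agree within a factor $O(b^3)$. On the class with a given concave
modulus of continuity $\omega$, an unbiased procedure can have its variance and
both expected costs finite if and only if
$\int_0^{1/2}\omega(t)\,t^{-1}(\ln(1/t))^{-1/2}dt<\infty$. No procedure that
stops after finitely many tosses and evaluations is unbiased for every
continuous integrand.\newline
\textbf{Keywords and phrases: }unbiased estimation, quadrature, random bits,
lower bounds, modulus of continuity
\end{abstract}

\section{Introduction.}

Suppose we can evaluate a continuous function $f$ anywhere in $[0,1]^d$ and we
want its integral $I(f)$. A \textit{procedure} for a class $F$ of integrands is
a rule which at each step, using everything it has seen, either tosses a fair
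coin, evaluates $f$ at a point of its choice, or stops and reports a real number
$Y$. It must stop with probability one for each $f\in F$. Arithmetic is exact
and is not charged for. Let $M$ be the number of evaluations and $B$ the number
of tosses. The procedure is \textit{unbiased} if $E_f|Y|<\infty$ and
$E_fY=I(f)$ for all $f\in F$, and it has \textit{budget} $(n,b)$ if
$E_fM\leq n$ and $E_fB\leq b$ for all $f\in F$. Our subject is
\[
V_F(n,b)=\inf\ \sup_{f\in F}\var_f(Y),
\]
where the infimum is over all unbiased procedures with budget $(n,b)$.

McLeish (2011) makes a sequence of deterministic quadrature rules unbiased by
stopping it at a random level $N$ and dividing each increment by the
probability of reaching it; see also Rhee and Glynn (2015). The only random
ingredient in his debiased Simpson's rule is a geometric variable, which costs
fewer than three tosses on average. A single exactly uniform node for crude
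Monte Carlo costs infinitely many. He describes the price of unbiasedness as
some added randomization together with a possible loss in mean squared error,
and our purpose is to find the rate of exchange between these two. A discrete
variable with entropy $H$ bits can be generated with at most $H+2$ tosses on
average (Knuth and Yao (1976)), so our lower bounds apply to his estimator
whatever the distribution of $N$. They also cover the stopping times that he
proposes as an improvement.

For H\"older smoothness $r>d/2$ the answer is that, up to a fixed overall
constant, \textit{each further toss halves the least possible worst-case
variance until $\log_2n$ tosses have been used, and after that more tosses do
not help}. For $r<d/2$ it takes $d/(2r)$ tosses to halve it, and the gain ends
at $(d/(2r))\log_2n$ tosses (Theorem \ref{smooth}). In both cases unbiasedness
costs only a constant factor. For rougher integrands it can cost an unbounded
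factor, and an integral test decides when finite variance and finite expected
cost become incompatible (Theorem \ref{rough}). If only continuity is assumed,
debiasing is impossible (Theorem \ref{cont}).

Procedures of this kind are known as restricted Monte Carlo methods (Novak
(1988)). With unlimited randomness the best mean squared error for smoothness
$r$ has order $n^{-2r/d-1}$ (Bakhvalov (1959)). The closest work to ours is that
of Heinrich, Novak and Pfeiffer (2004), who reach the optimal rate on Sobolev
classes with at most $(2+d)\log_2n$ tosses and show that order $\log n$ tosses
are needed. Heinrich (2022) extends their lower bound to adaptive procedures.
These lower bounds average over the outcomes of the tosses to obtain a
deterministic rule. With fixed numbers of tosses and evaluations this gives a
mean squared error of order at least $(n2^b)^{-2r/d}$, which is our term
$n^{-2r/d}2^{-\theta b}$ when $r\leq d/2$ and is too small otherwise. Their
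constructions use boundedly many tosses and are biased. To our knowledge the
matching bounds of Theorem \ref{smooth} are new even if bias is permitted.

\section{The debiased rule and its variance}

Write $|x|$ for the maximum norm. For $r>0$ put $q=\lceil r\rceil-1$. The
H\"older class $\mathcal H^r$ consists of the functions whose partial
derivatives of order at most $q$ are continuous and bounded by one, and whose
derivatives $g$ of order $q$ satisfy $|g(x)-g(y)|\leq|x-y|^{r-q}$. In this
section $c$ and $C$ are positive constants which depend only on $r$ and $d$ and
may change from line to line.

\begin{theorem}\label{smooth}
Let $r>0$ and $\theta=\min(1,2r/d)$.

(a) For $n\geq1$ and $b\geq0$, every procedure for $\mathcal H^r$ with budget
$(n,b)$, biased or not, satisfies
\[
\sup_{f\in\mathcal H^r}E_f(Y-I(f))^2\geq c\,n^{-2r/d}\Big(2^{-\theta b}+\frac1n\Big).
\]

(b) If $r\neq d/2$ and $n,b\geq C$, then
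\[
V_{\mathcal H^r}(n,b)\leq C\,n^{-2r/d}\Big(2^{-\theta b}+\frac1n\Big).
\]
If $r=d/2$ the same holds with $b^32^{-b}$ in place of $2^{-\theta b}$.
\end{theorem}

We first construct the estimator for (b). As in Heinrich, Novak and Pfeiffer
(2004), the integral is reduced to a series of finite averages, which are then
sampled. Since every wasted toss costs a constant factor in the variance, we
need a very economical sampling design.

\begin{lemma}\label{array}
Let $\mu\geq1$ and $0\leq k\leq\beta$ be integers. Using at most $\beta$ tosses
we can choose a column $x_i$ for each row $i$ of a $2^\mu\times2^k$ array so
that the following holds. For any real entries $s(i,x)$, with mean $\bar s$ and
mean square $a^2$, the average $D=2^{-\mu}\sum_is(i,x_i)$ satisfies
\[
ED=\bar s,\qquad \var(D)\leq\lceil k/\mu\rceil\,a^2\max(2^{k-\beta},2^{-\mu}).
\]
\end{lemma}

Designs with similar economy can be obtained from expander graphs (Goldreich
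and Wigderson (1997)). Ours borrows the powering construction of Alon,
Goldreich, H\aa stad and Peralta (1992).

\head{Proof.} The case $k=0$ is trivial, so let $t=\lceil k/\mu\rceil\geq1$.
Label the rows by the field $\mathbb F$ with $2^\mu$ elements and the columns
by $\mathbb F_2^k$. Fix an $\mathbb F_2$-linear surjection
$\pi:\mathbb F^t\to\mathbb F_2^k$ and put $\lambda=\min(\mu,\beta-k)$. Use $k$
tosses to draw $v$ uniformly from $\mathbb F_2^k$, and $\lambda$ more to draw
$u$ uniformly from a fixed subset of $\mathbb F$ of size $2^\lambda$. Set
\[
x_i=v+\pi(iu,iu^2,\ldots,iu^t).
\]
Each $x_i$ is uniform, so $ED=\bar s$.

Expand each row in the characters of $\mathbb F_2^k$ as
$s(i,x)=\sum_\chi\hat s_i(\chi)\chi(x)$, and fix a nontrivial additive
character $\psi$ of $\mathbb F$. If $\chi\neq1$, then $\chi\circ\pi$ is a
nontrivial character of $\mathbb F^t$, so it has the form
$y\mapsto\psi(c_1y_1+\cdots+c_ty_t)$ with $c_1,\ldots,c_t\in\mathbb F$ not all
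zero. With $P_\chi(u)=c_1u+\cdots+c_tu^t$ we obtain
\[
D-\bar s=\sum_{\chi\neq1}\chi(v)\,G_\chi(P_\chi(u)),\qquad
G_\chi(z)=2^{-\mu}\sum_i\hat s_i(\chi)\psi(iz).
\]
The variables $\chi(v)$ are orthonormal and independent of $u$, and the
polynomial $P_\chi$ takes each value at most $t$ times. Using Parseval's
identity on $\mathbb F$ and then on $\mathbb F_2^k$,
\begin{align*}
\var(D)&=\sum_{\chi\neq1}E\,G_\chi(P_\chi(u))^2
\leq t2^{-\lambda}\sum_{\chi\neq1}\sum_{z\in\mathbb F}G_\chi(z)^2\\
&=t2^{-\lambda}\,2^{-\mu}\sum_i\sum_{\chi\neq1}\hat s_i(\chi)^2
\leq t2^{-\lambda}a^2,
\end{align*}
which is the stated bound.\done

\head{The estimator.} Fix a quadrature rule on $[0,1]^d$ which is exact for
polynomials of degree $q$. For $r\leq4$ the product Simpson's rule will do. For
a dyadic cube $K$, let $R_K$ be the value that the rescaled rule gives for the
\textit{mean} of $f$ over $K$. Let $I_\ell$ be the average of $R_K$ over the
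dyadic cubes of side $2^{-\ell}$, so that $I_\ell\to I(f)$. Put
\[
s_K=2^{-d}\sum_{K'}R_{K'}-R_K,
\]
where $K'$ runs over the $2^d$ children of $K$. Each $s_K$ costs at most $C$
evaluations.

Fix a starting level $\ell$, which has $m=2^{d\ell}$ cubes. The $m2^{dj}$
numbers $s_K$ at level $\ell+j$ have mean $I_{\ell+j+1}-I_{\ell+j}$. Since
$s_K$ vanishes for polynomials of degree $q$, Taylor's theorem bounds their root
mean square by
\begin{equation}\label{rms}
a_j=Cm^{-r/d}2^{-rj}.
\end{equation}
Put $\rho=\min(d,2r)=\theta d$ and fix an integer $J$ with
\begin{equation}\label{Jrange}
0\leq J\leq\lceil(2/\rho)\log_2m\rceil.
\end{equation}
We define an unbiased estimate $D_j$ of each increment
$I_{\ell+j+1}-I_{\ell+j}$. All of the $D_j$ read initial segments of
\textit{one and the same} sequence of tosses.

For $0\leq j\leq J$ let
\[
w_j=\max\{(j+1)^{-2},\ (J-j+1)^{-2},\ (J+1)^{-1}\},
\]
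so that $w_j\leq1$ and $\sum_jw_j<5$. Let $m_j$ be the largest power of two not
exceeding $mw_j$. By (\ref{Jrange}), $m_j\geq\sqrt m\geq2$ once $m\geq C$.
Arrange the numbers $s_K$ at level $\ell+j$ in $m_j$ rows. The number of columns
is a power of two and satisfies
\[
\frac{m2^{dj}}{m_j}\leq\frac{2\cdot2^{dj}}{w_j}
\leq2\cdot2^{dJ}\,\frac{(J-j+1)^2}{2^{J-j}}\leq\frac92\,2^{dJ},
\]
so it is at most $2^{dJ+2}$. Let $D_j$ be given by Lemma \ref{array} with
$\beta=dJ+2$. The factor $\lceil k/\mu\rceil$ is at most $C$, because
$k\leq dJ+2$ and $\mu\geq\frac12\log_2m$. Hence
\begin{equation}\label{varD}
\var(D_j)\leq C\,\frac{a_j^2}{w_j}\Big(2^{-d(J-j)}+\frac1m\Big),\qquad0\leq j\leq J.
\end{equation}

For $j>J$, the first $dj$ tosses specify a position for a cube of level
$\ell+j$ inside a cube of level $\ell$. Let $D_j$ be the average of $s_K$ over
the $m$ cubes in that position. It has the required mean, and
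$ED_j^2\leq a_j^2$ by Jensen's inequality.

These infinitely many remaining terms are handled by McLeish's random
truncation. From separate tosses generate $N$ with $Q_g=P(N\geq g)=2^{-rg}$,
$g=0,1,\ldots$, and define
\begin{equation}\label{Y}
Y=I_\ell+\sum_{j=0}^JD_j+\sum_{g=1}^N\frac{D_{J+g}}{Q_g}.
\end{equation}
The variable $D_{J+g}\mathbf 1(N\geq g)/Q_g$ has the same mean as $D_{J+g}$ and
has $L^2$ norm at most $a_{J+g}2^{rg/2}$. These bounds sum to at most
$Cm^{-r/d}2^{-rJ}$. We may therefore take expectations term by term, and
$EY=I(f)$. The terms are dependent, but Minkowski's inequality and (\ref{varD})
give
\[
\sqrt{\var(Y)}\leq Cm^{-r/d}\Big[2^{-dJ/2}\sum_{j=0}^J\frac{2^{(d/2-r)j}}{\sqrt{w_j}}
+\frac1{\sqrt m}\sum_{j=0}^J\frac{2^{-rj}}{\sqrt{w_j}}+2^{-rJ}\Big].
\]
Now $w_j^{-1/2}=\min(j+1,J-j+1,\sqrt{J+1})$. The second sum is thus bounded.
The first is at most $C$ if $r>d/2$, at most $C2^{(d/2-r)J}$ if $r<d/2$, and at
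most $(J+1)^{3/2}$ if $r=d/2$. Consequently
\begin{equation}\label{varY}
\var(Y)\leq Cm^{-2r/d}\Big(\kappa\,2^{-\rho J}+\frac1m\Big),
\end{equation}
where $\kappa=(J+1)^3$ if $r=d/2$ and $\kappa=1$ otherwise.

It remains to meet the budget. A Bernoulli trial with any known probability
needs two tosses on average: compare the tosses with the binary digits of the
probability until they differ. So $N$ costs $2(EN+1)$ tosses on average, and at
most $dJ+2+dN$ terms of the common sequence are read. Therefore
\[
EM\leq C\Big(m+\sum_{j=0}^Jm_j+mEN\Big)\leq C_1m,\qquad EB\leq dJ+C_2.
\]
Choose the largest $\ell$ with $C_1m\leq n$, and then the largest $J$ allowed
by (\ref{Jrange}) with $dJ+C_2\leq b$. If $J$ is at the upper end of
(\ref{Jrange}), then $\kappa2^{-\rho J}\leq C/m$. Otherwise
$2^{-\rho J}\leq C2^{-\theta b}$ and $J+1\leq Cb$. In either case (\ref{varY})
proves Theorem \ref{smooth}(b).\done

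\head{The lower bound.} Divide $[0,1]^d$ into $L^d$ open cubes of side $1/L$.
Rescaling a fixed smooth function gives a bump on each cube, vanishing outside
it and having mean height $\eta_L=cL^{-r}$, such that every combination of the
bumps with coefficients in $\{-1,0,1\}$ lies in $\mathcal H^r$. Let
$\varepsilon^2$ be the worst-case mean squared error of a procedure with budget
$(n,b)$.

The term $1/n$ comes from Bakhvalov's argument. Take
$L=\lceil(2n)^{1/d}\rceil\leq3n^{1/d}$ and give the bumps independent symmetric
signs. Given all that the procedure has seen, the signs of the cubes it has not
visited are still independent and symmetric. There are at least $L^d-M$ such
cubes, so
\begin{equation}\label{bakh}
\varepsilon^2\geq(L^d-n)(\eta_LL^{-d})^2\geq\tfrac12\eta_L^2L^{-d},
\end{equation}
and this is at least $cn^{-2r/d-1}$.

For the other term, run the procedure on the integrand $0$. Let $\sigma$ be the
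complete string of tosses that it uses. A possible string $\sigma$ has
probability $p_\sigma=2^{-\mathrm{length}(\sigma)}$. Let $\nu_\sigma$ be one
more than the number of evaluations made with it. For a finite nonempty set
$\mathcal S$ of these strings, let $p(\mathcal S)$ and $\nu(\mathcal S)$ be the
sums of $p_\sigma$ and $\nu_\sigma$ over $\mathcal S$. If
$L=\lceil(2\nu(\mathcal S))^{1/d}\rceil$, at least half of the cubes contain no
node used with any string in $\mathcal S$. The sum $f$ of their bumps has
$I(f)\geq c\,\nu(\mathcal S)^{-r/d}$. When the tosses begin with a string in
$\mathcal S$, the runs on $0$, $f$ and $-f$ are identical. Since
$(y-I(f))^2+(y+I(f))^2\geq2I(f)^2$ for every $y$,
\begin{equation}\label{fool}
\varepsilon^2\geq c\,p(\mathcal S)\,\nu(\mathcal S)^{-2r/d}.
\end{equation}

In the rest of the proof $B$ and $M$ refer to the run on $0$. Suppose first
that $r\geq d/2$. Taking single strings in (\ref{fool}) shows that
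$\varepsilon^2\geq c2^{-B}(1+M)^{-2r/d}$ with probability one. Take logarithms
and then expectations. By Jensen's inequality,
\[
\varepsilon^2\geq c\,2^{-b}(1+n)^{-2r/d}.
\]

If $r<d/2$, put $W=2^B(1+M)=\nu_\sigma/p_\sigma$ and $\Phi(t)=P(W\leq t)$. The
strings with $W\leq t$ form a finite set $\mathcal S$ with
$p(\mathcal S)=\Phi(t)$ and $\nu(\mathcal S)\leq t\Phi(t)$. By (\ref{fool}),
with probability one,
\[
\varepsilon^2\geq c\,\Phi(W)^{1-2r/d}\,W^{-2r/d}.
\]
We have $E\ln W\leq\ln(2^b(1+n))$. Also $P(\Phi(W)\leq u)\leq u$ for $0<u<1$,
so $E\ln\Phi(W)\geq-1$. Taking logarithms and expectations gives
$\varepsilon^2\geq c(2^b(1+n))^{-2r/d}$. Together with (\ref{bakh}) this proves
Theorem \ref{smooth}(a).\done

\head{Note:} Theorem \ref{smooth} also holds for the unit ball of the Sobolev
space $W_p^r$ when $r$ is an integer, $2\leq p\leq\infty$ and $rp>d$, with
constants depending on $p$ as well. This ball contains a multiple of
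$\mathcal H^r$, which gives (a). For a cube $K$ of side $h$, the
Bramble--Hilbert lemma bounds $|s_K|$ by $Ch^r$ times the $L^p$ mean over $K$ of
the derivatives of order $r$. As $p\geq2$ this gives (\ref{rms}), the only use
of smoothness in (b).

\head{Note:} An unbiased estimate of the variance does not require doubling $b$.
Let $i=\lceil\log_2b\rceil$. If $i$ further tosses all show heads (we stop at the
first tail), compute an independent copy $Y'$ and report $2^{i-1}(Y-Y')^2$.
Otherwise report $0$. This estimate is noisy, but it is nonnegative, has mean
$\var(Y)$, and adds on average at most three tosses and $n/b$ evaluations.

\section{Rough integrands}

Suppose now that $\omega$ is continuous, concave and nondecreasing on $[0,1]$,
with $\omega(0)=0<\omega(1)$. Let $\mathcal H_\omega$ be the class of all $f$ with
$|f(x)-f(y)|\leq\omega(|x-y|)$, and define
\[
S(n,b)=\sum_{j=0}^\infty2^{j/2}\,\omega\big(n^{-1/d}\,2^{-2^jb}\big).
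\]
We will often use the fact that $\omega(at)\geq a\omega(t)$ for $0\leq a\leq1$.
By this and Cauchy's condensation test, for any $n\geq1$ and $b>0$ the series
converges exactly when $\int_1^\infty\omega(2^{-u})u^{-1/2}du$ does, that is,
when
\begin{equation}\label{test}
\int_0^{1/2}\frac{\omega(t)}{t\sqrt{\ln(1/t)}}\,dt<\infty.
\end{equation}

\begin{theorem}\label{rough}
There are $c,C>0$, depending only on $d$, such that for every such $\omega$,
every $n\geq3$ and every $b\geq16d$,
\[
c\Big[\frac{\omega(n^{-1/d})^2}n+S(n,9b)^2\Big]\leq V_{\mathcal H_\omega}(n,b)
\leq C\Big[\frac{\omega(n^{-1/d})^2}n+S\Big(n,\frac b{16d}\Big)^2\Big].
\]
If (\ref{test}) fails, then for every unbiased procedure for $\mathcal H_\omega$
there is a single $f\in\mathcal H_\omega$ for which at least one of
$\var_f(Y)$, $E_fB$ and $E_f\ln(1+M)$ is infinite.
\end{theorem}

\head{The upper bound.} We may assume (\ref{test}). Take the largest
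$m=2^{d\ell}$ with $3m\leq n$. The $m$ dyadic cubes of side
$h=2^{-\ell}\leq6n^{-1/d}$ have lower corners $y_1,\ldots,y_m$. Put
\[
k=\Big\lfloor\frac{b-4}{4d}\Big\rfloor\geq\frac b{8d},\qquad k_j=2^jk,\qquad
\epsilon_j=\omega(h2^{-k_j}).
\]
Let $\Gamma_j$ be the grid of mesh $h2^{-k_j}$ in $[0,h)^d$ containing the
origin. Let $T_j$ be the average of $f(y_i+z)$ over $i\leq m$ and
$z\in\Gamma_j$, so that $T_j\to I(f)$.

We estimate $T_0$ by two-point sampling (Chor and Goldreich (1989)). Label
$\Gamma_0$ by the field with $2^{dk}$ elements, and let
$\gamma_1,\ldots,\gamma_m$ run through that field as evenly as possible. Draw
independent uniform elements $u,v$, let $z_i\in\Gamma_0$ be the point labelled
$v+\gamma_iu$, and put $D=m^{-1}\sum_if(y_i+z_i)$. Then $ED=T_0$. Each term
$f(y_i+z_i)$ has variance at most $\omega(h)^2$, and two terms with different
$\gamma_i$ are independent. Hence
\[
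\var(D)\leq\omega(h)^2\max(1/m,2^{-dk})\leq\omega(h)^2/m+\omega(h2^{-k/2})^2.
\]

We remove the bias with a single-term correction, as in Rhee and Glynn (2015).
Let $\Sigma=\sum_j2^{j/2}\epsilon_j$ and $q_j=2^{-j/2}\epsilon_j/\Sigma$, so
that $\sum_j2^jq_j=1$. Using fresh tosses, select the index $j\geq0$ with
probability $q_j$, and no index with the remaining probability. If none is
selected, put $Y=D$. If $j$ is selected, draw $z$ uniformly from $\Gamma_{j+1}$,
round it down to $z'\in\Gamma_j$, and put
\[
Y=D+\frac1{q_jm}\sum_{i=1}^m[f(y_i+z)-f(y_i+z')].
\]
The correction has second moment at most $\sum_j\epsilon_j^2/q_j=\Sigma^2$ and
mean $\sum_j(T_{j+1}-T_j)$. So $Y$ is unbiased and
$\var(Y)\leq\var(D)+\Sigma^2$. Both $\Sigma$ and $\omega(h2^{-k/2})$ are at most
$6S(n,k/2)\leq6S(n,b/(16d))$, which gives the stated variance.

As for the budget, $M\leq3m\leq n$. Drawing $u,v$ takes $2dk$ tosses, and
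drawing $z$ takes $\sum_jq_jdk_{j+1}=2dk$ on average. To select the index we
test the alternatives ``none'', $0,1,\ldots$ in turn, using on average
$1+\sum_j(j+1)q_j\leq2$ Bernoulli trials. Thus $EB\leq4dk+4\leq b$.

\head{The lower bound.} The bumps
$L\omega(1/L)\dist(x,\mathbb R^d\setminus K)$ on the cubes $K$ of side $1/L$
have mean height $c\,\omega(1/L)$. Their signed sums change by at most
$\omega(1/L)\min(1,Lt)\leq\omega(t)$ over a distance $t$. So (\ref{bakh}) gives
the term $\omega(n^{-1/d})^2/n$.

For the other term we hide a sequence of signs in the integrand, each of which
takes about twice as many tosses to discover as the one before. Fix an unbiased
procedure, a number $n\geq1$ and an integer $k\geq1$, to be chosen below. Put
\[
k_j=2^jk,\qquad h_j=n^{-1/d}2^{-4k_j},\qquad\Lambda=\max(B,\log_2(M/n)).
\]
Let $\alpha_j$ be the slope of the chord of $\omega$ over $[h_{j+1},h_j]$, let
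$\alpha_{-1}=0$, and put $\delta_j=h_j(\alpha_j-\alpha_{j-1})$. These numbers
are nonnegative since $\omega$ is concave and nondecreasing. The function
\[
\widetilde\omega(t)=\sum_{j\geq0}\delta_j\min(1,t/h_j)
=\int_0^t\sum_{j\geq0}(\alpha_j-\alpha_{j-1})\mathbf 1(u<h_j)\,du
\]
has slope $\alpha_i$ on $(h_{i+1},h_i)$ and is constant beyond $h_0$. Hence
$\widetilde\omega(h_i)=\omega(h_i)$ for every $i$, $\widetilde\omega\leq\omega$,
and $\sum_j\delta_j=\omega(h_0)$. Since $h_i/h_j\leq2^{j-i}$ for $i>j$,
\begin{equation}\label{delta}
S(n,4k)=\sum_i2^{i/2}\widetilde\omega(h_i)
\leq\sum_j2^{j/2}\delta_j\sum_i2^{-|i-j|/2}\leq6\sum_j2^{j/2}\delta_j.
\end{equation}

By a \textit{$j$-run} we mean a run of the procedure which is interrupted if it
asks for more than $k_j$ tosses or more than $n2^{k_j}$ evaluations. It finishes
without interruption exactly when $\Lambda\leq k_j$. Let $A_j(f)$ be the set of
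nodes used by the $j$-runs on $f$, over all outcomes of the tosses. It has at
most $n4^{k_j}$ points, and $A_j(f)\subset A_{j+1}(f)$. If $g=f$ on $A_j(f)$,
then the $j$-runs on $g$ and on $f$ are identical.

The points within distance $h_j$ of $A_j(f)$ have volume at most
$n4^{k_j}(2h_j)^d\leq\frac12$. So $\min(1,\dist(x,A_j(f))/h_j)$, taken to be $1$
if $A_j(f)$ is empty, has integral at least $\frac12$. Scale it down to have
integral exactly $\frac12$ and call the result $\phi_j[f]$. For a sequence of
signs $\zeta=(\zeta_0,\zeta_1,\ldots)$ define
\[
f_0=0,\qquad f_{j+1}=f_j+\zeta_j\delta_j\,\phi_j[f_j],\qquad f^\zeta=\lim_jf_j.
\]
The convergence is uniform. All these functions have modulus of continuity at
most $\widetilde\omega$, so they lie in $\mathcal H_\omega$, and
$I(f^\zeta)=\frac12\sum_j\zeta_j\delta_j$. Since
$A_j(f_j)=A_j(f_{j+1})\subset A_{j+1}(f_{j+1})$, we have $f^\zeta=f_j$ on
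$A_j(f_j)$. Therefore, on the integrand $f^\zeta$,
\begin{equation}\label{hidden}
\text{the $j$-run depends only on the tosses and on }\zeta_0,\ldots,\zeta_{j-1}.
\end{equation}

Now let the signs be independent, symmetric and independent of the tosses, and
suppose that $EY^2<\infty$ under the joint distribution. The next step is a
sequential form of the variance bound of Godambe and Joshi (1965) for survey
sampling; compare Beatson and Adams (2019) for linear estimators. Put
$\xi_j=\zeta_j\mathbf 1(\Lambda>k_j)$ and $P_j=P(\Lambda>k_j)$. By
(\ref{hidden}) the $\xi_j$ are orthogonal, with $E\xi_j^2=P_j$, and
$E[Y\zeta_j\mathbf 1(\Lambda\leq k_j)]=0$. Unbiasedness then gives
\[
E[Y\xi_j]=E[Y\zeta_j]=E[I(f^\zeta)\zeta_j]=\delta_j/2.
\]
In particular $\delta_j=0$ whenever $P_j=0$, and we omit such terms. By Bessel's
inequality, and because $\sum_jk_j\mathbf 1(\Lambda>k_j)\leq2\Lambda$,
\begin{equation}\label{bessel}
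\sum_j\frac{\delta_j^2}{P_j}\leq4EY^2,\qquad\sum_j2^jP_j\leq\frac{2E\Lambda}k.
\end{equation}

Suppose the procedure has budget $(n,b)$ and finite worst-case variance. Since
$\Lambda\leq B+M/n$, we have $E\Lambda\leq b+1$. Choose $k=\lceil2b+2\rceil$.
Then $P_j\leq\frac12$ by Markov's inequality, $\sum_j2^jP_j\leq1$, and
$4k\leq9b$. By (\ref{bessel}), the Cauchy--Schwarz inequality and
(\ref{delta}),
\begin{align*}
\sup_f\var_f(Y)&\geq EY^2-E[I(f^\zeta)^2]
\geq\frac14\sum_j\delta_j^2\Big(\frac1{P_j}-1\Big)\geq\frac18\sum_j\frac{\delta_j^2}{P_j}\\
&\geq\frac18\Big(\sum_j2^{j/2}\delta_j\Big)^2\geq\frac{S(n,9b)^2}{288}.
\end{align*}

For the last assertion of the theorem take $n=k=1$, and suppose that the three
quantities named there are finite for each $f\in\mathcal H_\omega$. Then
$U(\zeta)=E_{f^\zeta}(Y^2+\Lambda)$ is finite for every $\zeta$. It is the
increasing limit of $E_{f^\zeta}[(Y^2+\Lambda)\mathbf 1(\Lambda\leq k_j)]$, which
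by (\ref{hidden}) depends on finitely many signs. So the sets
$\{U\leq u\}$, $u=1,2,\ldots$, are closed and cover the compact space of sign
sequences. By Baire's theorem one of them has an interior point. That is, we
can fix $\zeta_0,\ldots,\zeta_{i-1}$, for some $i$, so that $U$ is bounded as a
function of the remaining signs. Randomize those signs only. The proof of
(\ref{bessel}) shows that $\sum_{j\geq i}\delta_j^2/P_j$ and
$\sum_{j\geq i}2^jP_j$ are finite. Hence $\sum_j2^{j/2}\delta_j<\infty$, and
(\ref{test}) follows from (\ref{delta}).\done

\head{Continuous integrands.} If no modulus is specified, then even giving up
finite variance and finite expected cost is not enough.

\begin{theorem}\label{cont}
No procedure is unbiased for all continuous $f:[0,1]^d\to[0,1]$.
\end{theorem}

We perturb the integrand where the procedure seldom looks, as Jacob and Thiery
(2015) do in another problem. Accumulating such perturbations with alternating
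signs is a classical way to produce limits that are not sums of absolutely
convergent series of continuous functions; see Chaatit and Rosenthal (2000).

\head{Proof.} Suppose there is such a procedure, and let $\tau=B+M$ be its number
of steps. Start from $f_0=0$, $\phi_{-1}=1$ and $k_{-1}=0$. Given $f_j$, choose
an integer $k_j>k_{j-1}$ with $E_{f_j}[|Y|\mathbf 1(\tau>k_j)]\leq2^{-j}$. The set
$A_j$ of nodes that can be used on $f_j$ in the first $k_j$ steps is finite. So
there is a continuous $\phi_j$ which vanishes on $A_j$ and satisfies
$0\leq\phi_j\leq\phi_{j-1}$ and $I(\phi_j)>\frac12$. Put
\[
f_{j+1}=f_j+\frac{(-1)^j}{j+1}\,\phi_j.
\]
By the alternating series test the $f_j$ take values in $[0,1]$ and converge
uniformly to a continuous $f$. For $i\geq j$ we have $\phi_i=0$ on $A_j$, so
$f=f_j$ there. Hence $u_j=E_f[Y\mathbf 1(\tau\leq k_j)]$ equals
$E_{f_j}[Y\mathbf 1(\tau\leq k_j)]$, which is within $2^{-j}$ of $I(f_j)$. It
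follows that
\[
E_f|Y|\geq\sum_j|u_{j+1}-u_j|\geq\sum_j\Big(\frac1{2(j+1)}-2^{1-j}\Big)=\infty,
\]
a contradiction.\done

\section{Examples}

\begin{example}
The debiased Simpson's rule
\end{example}

Take $d=1$ and $r=4$. McLeish uses Simpson's rule with up to $2^N$ intervals,
where $P(N\geq s+g)=4^{-g}$ for a fixed shift $s$. The expected number of
evaluations is $n=1+\frac32\,2^s$, and tossing coins in pairs produces $N$ with
$8/3$ tosses on average. By Minkowski's inequality the standard deviation on
$\mathcal H^4$ is at most $C\sum_g16^{-(s+g)}2^g$, so the variance is
$O(n^{-8})$. Theorem \ref{smooth}(a) shows that no change of nodes, weights or
stopping rule improves this order while the expected number of tosses stays
bounded.

With more tosses it can be improved. The estimator (\ref{Y}), built from the same
Simpson's rule and the same dyadic nodes, has variance
$O(n^{-8}(2^{-b}+1/n))$. So $\log_2n$ tosses gain a factor of order $n$, and no
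greater gain is possible.

\begin{example}
The cost of the optimal Monte Carlo rate
\end{example}

By Theorem \ref{smooth}, the least expected number of tosses with which a mean
squared error $O(n^{-2r/d-1})$ can be reached on $\mathcal H^r$ is as in Table 1.
The entries hold whether or not unbiasedness is required.

\begin{center}
\begin{tabular}{|l|l|}\hline
Smoothness & Expected number of tosses\\\hline
$r>d/2$ & $\log_2n+O(1)$\\
$r=d/2$ & $\log_2n+O(\log\log n)$\\
$r<d/2$ & $(d/(2r))\log_2n+O(1)$\\\hline
\end{tabular}

\smallskip
Table 1: Tosses needed for the optimal rate with $n$ evaluations
\end{center}

\noindent For instance, Lipschitz integrands in ten dimensions need
$5\log_2n+O(1)$ tosses, and integrands with six bounded derivatives need
$\log_2n+O(1)$. The earlier bound $(2+d)\log_2n$ is $12\log_2n$ in both cases.

\begin{example}
A logarithmic modulus
\end{example}

Let $\omega(t)=(\gamma+1+\ln(1/t))^{-\gamma}$ with $\gamma>0$. This is concave,
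and (\ref{test}) holds exactly when $\gamma>\frac12$. For $\gamma\leq\frac12$ no
unbiased procedure has finite variance and finite expected costs throughout
$\mathcal H_\omega$, although a single evaluation at an exactly uniform point
would be unbiased with bounded variance.

For $\gamma>\frac12$ the terms of $S(n,b)$ have order
$2^{j/2}(\ln n+2^jb)^{-\gamma}$. They rise geometrically until $2^j$ is about
$(b+\ln n)/b$ and fall geometrically afterwards. Hence for $n\geq3$ and
$b\geq16d$, with constants depending on $\gamma$ and $d$,
\[
V_{\mathcal H_\omega}(n,b)\asymp\frac1{n(\ln n)^{2\gamma}}+\frac{(b+\ln n)^{1-2\gamma}}b.
\]
A deterministic Riemann sum has squared error $O((\ln n)^{-2\gamma})$. With $b$
fixed, debiasing therefore multiplies the worst-case mean squared error by at
least a constant times $\ln n$. This contrasts with the bounded factor that
McLeish finds for a geometrically convergent sequence.

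\section{Conclusion}

How well a quadrature rule can be debiased depends on how much randomness is put
into it. The debiased Simpson's rule has the best worst-case order possible with
a bounded expected number of tosses, and a logarithmic number is necessary and
sufficient for the optimal Monte Carlo rate. For a concave modulus of
continuity, debiasing with finite variance and finite expected cost is possible
exactly under (\ref{test}), and for arbitrary continuous integrands no debiasing
by coin tosses is possible. We have not determined the power of $b$, if any,
that belongs in Theorem \ref{smooth} when $r=d/2$, and for a general modulus the
bounds of Theorem \ref{rough} match only up to a constant factor in $b$.

\begin{thebibliography}{99}

\bibitem{aghp}Alon, N., Goldreich, O., H\aa stad, J. and Peralta, R. Simple
constructions of almost $k$-wise independent random variables. \textit{Random
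Structures and Algorithms} 3, 289--304 (1992)

\bibitem{bak}Bakhvalov, N. S. On the approximate calculation of multiple
integrals (1959). English translation in \textit{J. Complexity} 31, 502--516
(2015)

\bibitem{ba}Beatson, A. and Adams, R. P. Efficient optimization of loops and
limits with randomized telescoping sums. \textit{Proc. ICML}, arXiv:1905.07006
(2019)

\bibitem{cr}Chaatit, F. and Rosenthal, H. P. On differences of semi-continuous
functions. \textit{Quaestiones Math.} 23, 295--311 (2000)

\bibitem{cg}Chor, B. and Goldreich, O. On the power of two-point based sampling.
\textit{J. Complexity} 5, 96--106 (1989)

\bibitem{gj}Godambe, V. P. and Joshi, V. M. Admissibility and Bayes estimation
in sampling finite populations I. \textit{Ann. Math. Statist.} 36, 1707--1722
(1965)

\bibitem{gw}Goldreich, O. and Wigderson, A. Tiny families of functions with
random properties: a quality-size trade-off for hashing. \textit{Random
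Structures and Algorithms} 11, 315--343 (1997)

\bibitem{hei}Heinrich, S. Lower bounds for the number of random bits in Monte
Carlo algorithms. In \textit{Monte Carlo and Quasi-Monte Carlo Methods (MCQMC
2020)}, Springer (2022)

\bibitem{hnp}Heinrich, S., Novak, E. and Pfeiffer, H. How many random bits do we
need for Monte Carlo integration? In \textit{Monte Carlo and Quasi-Monte Carlo
Methods 2002}, Springer, 27--49 (2004)

\bibitem{jt}Jacob, P. E. and Thiery, A. H. On nonnegative unbiased estimators.
\textit{Ann. Statist.} 43(2), 769--784 (2015)

\bibitem{ky}Knuth, D. E. and Yao, A. C. The complexity of nonuniform random
number generation. In \textit{Algorithms and Complexity: New Directions and
Recent Results}, Academic Press, 357--428 (1976)

\bibitem{mcl}McLeish, D. A general method for debiasing a Monte Carlo estimator.
\textit{Monte Carlo Methods Appl.} 17(4), 301--315, arXiv:1005.2228 (2011)

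\bibitem{nov}Novak, E. \textit{Deterministic and Stochastic Error Bounds in
Numerical Analysis.} Lecture Notes in Mathematics 1349, Springer (1988)

\bibitem{rg}Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root
convergence for SDE models. \textit{Operations Research} 63(5), 1026--1043
(2015)

\end{thebibliography}
\end{document}
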